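# Dictionary Learning with Feedback: Exact Complexity and the Cost of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can teach the features of a model by comparing combinations of them. Kumar (2025) showed that a feature matrix of dimension $p$ and rank $r$ can be taught with $r(r+1)/2+p-r-1$ comparisons, and with $p(p+1)/2$ comparisons when activations must be sparse. We determine the exact complexity for every target. For $2\le r<p$ it is $\max\{p,\,r(r+1)/2\}$, which is smaller than the earlier count by a factor of up to two. For $s$-sparse activations, we prove that the worst-case complexity is $\Theta(r^2+p+pr/s)$. When $s\ll r\ll p$, we also find its leading constant for almost every target. Finally, when activations are selected from an unlimited stream of continuous samples, the optimal number of comparisons for $r<p$ is exactly $pr-r(r-1)/2$.

## 1 Introduction

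Neural networks often represent more features than they have dimensions. A common description of this superposition uses a dictionary $D\in\mathbb R^{r\times p}$, whose columns are features, together with sparse activations in $\mathbb R^p$. The geometry of the dictionary is recorded by the *feature matrix* $\Phi^*=D^\top D$.

Kumar (2025) asked how many comparisons an agent who knows $\Phi^*$ must supply to determine it up to scale. The learner is oblivious: it may return any positive semidefinite (PSD) matrix consistent with the feedback, of any rank. Kumar's main construction teaches the range and the null space separately, using dense activations. His bound for sparse activations is quadratic in $p$ regardless of the rank.

We show that one comparison can serve the range and the null space at once, and that low rank remains useful under sparsity. Our contributions are:

I. We find the exact feedback complexity of every target with general activations (Theorem 1). This improves Kumar's construction and corrects the matching exact lower bound claimed in his Appendix G.

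II. We determine the trade-off between rank, dimension and sparsity, including leading constants (Theorem 2 and Corollary 1).

III. We find the exact number of comparisons needed when activations are sampled (Theorem 3).

Table 1 compares the bounds.

| Feedback type | Kumar (2025) | This work |
|---|---|---|
| General constructive | $\frac{r(r+1)}2+p-r-1$ | exactly $\max\{p,\frac{r(r+1)}2\}$ |
| $s$-sparse constructive | at most $\frac{p(p+1)}2$ | $\Theta(r^2+p+pr/s)$ in the worst case |
| General sampling | $\frac{p(p+1)}2-1$ | exactly $pr-\frac{r(r-1)}2$ |

*Table 1: Number of comparisons for $2\le r<p$. Our last entry holds almost surely when the agent selects from an unlimited stream.*

## 2 Related Work

**Teaching and triplet learning.** The closest work is Kumar (2025), whose model we use. We know of no later improvement of its bounds. The complexity measure is a teaching dimension in the sense of Goldman and Kearns (1995). Jain, Mason and Nowak (2017) study approximate metric learning from random triplets, and Kumar and Dasgupta (2024) study triplets chosen by the learner.

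**Recovery of low-rank PSD matrices.** It is known that $O(pr)$ suitable entries can determine a rank-$r$ matrix among all PSD matrices (Baldwin, Deutsch and Kalev, 2016). This idea already gives the order of our upper bound for constant $s$. The decay in $s$ and the sharp constants require comparisons tailored to the target.

Likewise, $O(pr)$ Gaussian rank-one measurements suffice with high probability (Kabanava et al., 2016; see also Abbasi, Salehi and Hassibi, 2019). Rong, Wang and Xu (2017) prove almost-everywhere recovery from one measurement more than the number of parameters, when competing matrices also have rank at most $r$. In Theorem 3 the competitors have arbitrary rank.

**Rigidity and certificates.** Our uniqueness criterion, Lemma 2, is not new. Its sufficient part is the stress-matrix argument of Connelly (1982), in the form given by Laurent and Varvitsiotis (2014, Theorem 3.2). Its necessary part uses the first step of facial reduction (Borwein and Wolkowicz, 1981). Our task is to build such certificates from few sparse comparisons. Theorem 3 is similar in spirit to the existence theorem for generic universally rigid frameworks of Connelly, Gortler and Theran (2016).

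## 3 Problem Setup

Let $p\ge2$. Write $\mathrm{Sym}$ for the symmetric $p\times p$ matrices with the trace inner product. The target is $\Phi^*=D^\top D$, where $D\in\mathbb R^{r\times p}$ has rank $r\ge1$ and columns $u_1,\dots,u_p$. "Almost every target" refers to Lebesgue measure on $D$. Put
$$q=p-r,\qquad T=\tfrac{r(r+1)}2,\qquad N=T+rq=pr-\tfrac{r(r-1)}2 .$$

A triplet $(x,y,z)$ compares $(x-y)^\top\Phi(x-y)$ with $(x-z)^\top\Phi(x-z)$. The learner returns any nonzero PSD matrix that agrees with all the comparisons. Following Kumar, we work with equalities between pairs, which Lemma 1 justifies.

**Definition 1 (Valid feedback).** A pair $(y,z)$ is *tied* under $\Phi$ if $y^\top\Phi y=z^\top\Phi z$. A finite set $\mathcal F$ of pairs is *valid* if the PSD matrices that tie all of them are exactly the nonnegative multiples of $\Phi^*$.

**Definition 2 (Feedback complexity).** A vector is *$s$-sparse* if it has at most $s$ nonzero entries. For $s\ge2$, let $m_s(\Phi^*)$ be the least size of a valid set of pairs of $s$-sparse vectors. General activations correspond to $s\ge p$.

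The *constraint matrix* of a pair $(y,z)$ is $yy^\top-zz^\top$. We write $\mathcal L$ for the span of the constraint matrices of $\mathcal F$.

After permuting coordinates, assume that $u_1,\dots,u_r$ are independent, and call $1,\dots,r$ the *anchors*. For each $i>r$ there is a unique vector $a_i$, supported on the anchors, with $u_i+Da_i=0$. The vectors $w_i=e_i+a_i$ form a basis of $\ker\Phi^*$. Let $W$ be the $p\times q$ matrix with these columns, and define
$$\mathcal S=\{X\in\mathrm{Sym}:XW=0\},\qquad \mathcal K=\{A\in\mathrm{Sym}:DA=0\}.$$
The space $\mathcal S$ consists of the matrices $D^\top GD$ with $G$ symmetric. It has dimension $T$, and its members are determined by their anchor blocks. The space $\mathcal K$ consists of the matrices $WMW^\top$ with $M$ symmetric. It has codimension $N$ and is orthogonal to $\mathcal S$.

## 4 Feature Learning with Constructive Feedback

**Reduction to pairs.** A tied pair $(y,z)$ is the triplet $(0,y,z)$ with the label "equal". Conversely, other labels cannot save comparisons.

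**Lemma 1.** *Suppose finitely many triplet comparisons, each an equality or a weak or strict inequality, determine $\Phi^*$ up to positive scale. Then the pairs $(x-y,x-z)$ from those comparisons that hold with equality at $\Phi^*$ form a valid set.*

*Proof.* If $\Phi\succeq0$ ties these pairs, then $\Phi^*+\varepsilon\Phi$ satisfies all the comparisons for small $\varepsilon>0$. Hence $\Phi$ is a multiple of $\Phi^*$. ∎

**Lemma 2.** *Let $\mathcal F$ be a set of pairs tied under $\Phi^*$.*

1. *If $\mathcal F$ is valid, then $\mathcal S\cap\mathcal L^\perp=\mathbb R\Phi^*$. If also $r<p$, then $\mathcal L\cap\mathcal K\ne\{0\}$.*
2. *If $\mathcal S\cap\mathcal L^\perp=\mathbb R\Phi^*$ and $WMW^\top\in\mathcal L$ for some $M\succ0$, then $\mathcal F$ is valid. The second hypothesis is vacuous when $r=p$.*

*Proof.* (1) If $X\in\mathcal S\cap\mathcal L^\perp$, then $\Phi^*+\varepsilon X$ is PSD for small $\varepsilon$ and ties every pair. So $X\in\mathbb R\Phi^*$.

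If $r<p$, the subspace $\mathcal L^\perp$ misses the open cone of positive definite matrices. Separation gives a nonzero PSD matrix $\Omega\in\mathcal L$. Since $\langle\Omega,\Phi^*\rangle=0$, we have $D\Omega=0$.

(2) A PSD matrix $\Phi\in\mathcal L^\perp$ satisfies $\langle W^\top\Phi W,M\rangle=0$. Hence $\Phi W=0$, and $\Phi\in\mathcal S\cap\mathcal L^\perp$. ∎

### 4.1 Constructive feedback: a lower bound for every target

**Proposition 1.** *A valid set of $m$ pairs satisfies $m\ge T-1$ and $m\ge p-1$. The first inequality is strict if $r<p$, and the second is strict if $r\ge2$.*

*Proof.* By Lemma 2, the orthogonal projection of $\mathcal L$ to $\mathcal S$ has dimension $T-1$. If $r<p$, this projection has a nonzero kernel, so $m\ge T$.

The vectors $x$ orthogonal to $y-z$ for every $(y,z)\in\mathcal F$ form a space of dimension at least $p-m$. For each such $x$, the matrix $xx^\top$ ties every pair, so it is a multiple of $\Phi^*$. The space therefore has dimension at most one, and it is zero if $r\ge2$. ∎

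### 4.2 Exact feature learning of low-rank matrices

The larger of these two bounds is always attained.

**Theorem 1 (General Activations).** *For every target of rank $r$ and every $s\ge\min\{p,r+2\}$,*
$$m_s(\Phi^*)=\begin{cases}p-1,&r=1,\\[2pt] \max\{p,\ r(r+1)/2\},&2\le r<p,\\[2pt] p(p+1)/2-1,&r=p.\end{cases}$$
*For $r=1$ the formula holds for every $s\ge2$.*

*Proof outline.* We teach the range using pairs whose constraint matrices sum to zero. We then add null vectors to these same pairs so that all cross terms cancel. The new sum is a PSD matrix whose range is the whole null space of $\Phi^*$. The full proof is in Appendix A.

*Remark.* This value is smaller than Kumar's count $T+q-1$ exactly when $3\le r\le p-2$. The smallest case is $p=5$, $r=3$, where six pairs replace seven. When $p=T$, the ratio tends to two as $r$ grows.

Kumar's Theorem 1 remains correct as an order of magnitude. The exact lower bound in his Appendix G relies on a lemma asserting that $\mathcal L$ contains $vv^\top$ for every $v$ in some basis of $\ker\Phi^*$. In our six-pair example, $\mathcal L\cap\mathcal K$ is spanned by a single matrix of rank two.

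### 4.3 Learning with sparse activations

Define $\kappa_2=2$, and $\kappa_s=2s-1$ for $s\ge3$.

**Theorem 2 (Sparse Activations).** *Let $s\ge2$.*

*(a) Every target of rank $r$ satisfies*
$$m_s(\Phi^*)\le p+\frac r2\max\Big\{r-1,\Big\lceil\frac{p-1}{s-1}\Big\rceil\Big\}.$$

*(b) Almost every target of rank $r$ satisfies*
$$m_s(\Phi^*)\ge\frac{N-1}{2s-1}\qquad\text{and}\qquad m_2(\Phi^*)\ge\frac{N-p}2 .$$

*(c) Almost every target of rank $r$ satisfies*
$$m_s(\Phi^*)\le \frac{pr}{\kappa_s}+2p+3r^2 .$$

*Proof outline.* For (a), an activation with one large coordinate and $s-1$ small ones supplies $s-1$ entries of a certificate. The implicit function theorem removes the error terms exactly. Part (b) compares the number of parameters in the feedback with the number in the target. For (c), we also make use of the ratio between the large and small coordinates, which gains one parameter per pair. The full proofs are in Appendices B–D.

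**Corollary 1.** *For almost every target of rank $r$, and also in the worst case,*
$$m_s(\Phi^*)=\Theta\big(r^2+p+pr/s\big)$$
*with absolute constants. If $s/r\to0$ and $r/p\to0$, then for almost every target*
$$m_s(\Phi^*)=(1+o(1))\max\Big\{\frac{r^2}2,\ \frac{pr}{\kappa_s}\Big\}.$$

*Proof.* The first claim follows from (a), (b) and Proposition 1, since $N-1\ge pr/4$.

In the stated limit, $r\to\infty$ and $N-p\sim pr$. So (b) and Proposition 1 give the lower bound. For the upper bound, pass to a subsequence on which $s$ is bounded or tends to infinity. If $s$ is bounded, use (c) and $p+r^2=o(pr)$. If $s\to\infty$, use (a) and $p=o(pr/s)$. ∎

*Remark.* Kumar suggests that a dense rank-one target needs $\Omega(p^2)$ comparisons at constant sparsity. Theorem 1 shows that $p-1$ suffice.

For a dictionary of the size in his ChessGPT experiment, $p=4096$ and $r=512$, the earlier sparse bound is $8{,}390{,}656$. Part (a) gives $1{,}052{,}416$ pairs for $s=2$ and $134{,}912$ for $s=10$. The optimum without any sparsity constraint is $131{,}328$.

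## 5 Feature Learning with Sampled Feedback

Now let $x_0,x_1,\dots$ be independent samples from a distribution with a density on $\mathbb R^p$. As in Kumar's sampling protocol, the agent may use only *rescaled pairs* $(x_i,\lambda x_j)$ that are tied under $\Phi^*$.

**Theorem 3 (General Sampled Activations).** *Fix any density and any target of rank $r<p$, and recall that $N=pr-r(r-1)/2$.*

*(a) Almost surely, every valid set of rescaled pairs has at least $N$ pairs and uses at least $N+1$ samples.*

*(b) With positive probability, the first $N+1$ samples yield a valid set of $N$ pairs.*

*Consequently, the smallest valid set available in the infinite stream almost surely has exactly $N$ pairs.*

*Proof outline.* The span of fewer than $N$ sampled constraints almost surely meets $\mathcal K$ only in zero, which Lemma 2 forbids. For (b), we construct an open set of successful configurations and contract it towards a density point of the distribution. The full proof is in Appendix E.

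Thus the success probability first becomes positive at $N+1$ samples. For $r\le p-2$, this is below the threshold $p(p+1)/2$ asserted in Kumar's Appendix H.

## 6 Discussion

### 6.1 Limitations and Future Work

Our comparisons are exact and use real coefficients. The sparse constructions use coefficients of very different sizes, and we prove no stability under noise. Theorem 2(c) holds for almost every target. For arbitrary targets we obtain the denominator $2s-2$ of part (a).

Theorem 3 does not bound how long the agent must wait for an optimal set. We also do not treat sampling from sparse distributions.

### 6.2 Conclusion

With constructed activations, the cost of teaching a feature matrix of rank $2\le r<p$ is the larger of $p$ and $r(r+1)/2$. Sparsity adds a third requirement of order $pr/s$. In the worst case, activations with on the order of $\min\{r,p/r\}$ nonzero entries are therefore necessary and sufficient to match the unrestricted complexity up to a constant.

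## References

- E. Abbasi, F. Salehi and B. Hassibi (2019). Universality in learning from linear measurements. arXiv:1906.08396.
- C. Baldwin, I. Deutsch and A. Kalev (2016). Strictly-complete measurements for bounded-rank quantum-state tomography. arXiv:1605.02109.
- J. Borwein and H. Wolkowicz (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83.
- R. Connelly (1982). Rigidity and energy. *Invent. Math.* 66.
- R. Connelly, S. Gortler and L. Theran (2016). Generically globally rigid graphs have generic universally rigid frameworks. arXiv:1604.07475.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- S. Goldman and M. Kearns (1995). On the complexity of teaching. *J. Comput. Syst. Sci.* 50.
- L. Jain, B. Mason and R. Nowak (2017). Learning low-dimensional metrics. arXiv:1709.06171.
- M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege (2016). Stable low-rank matrix recovery via null space properties. *Inf. Inference* 5.
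- A. Kumar (2025). Dictionary learning: the complexity of learning sparse superposed features with feedback. ICML; arXiv:2502.05407.
- A. Kumar and S. Dasgupta (2024). Learning smooth distance functions via queries. arXiv:2412.01290.
- M. Laurent and A. Varvitsiotis (2014). Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. *Linear Algebra Appl.* 452; arXiv:1301.6616.
- Y. Rong, Y. Wang and Z. Xu (2017). Almost everywhere injectivity conditions for the matrix recovery problem. arXiv:1707.09112.

## A Proof of Theorem 1

Proposition 1 gives the lower bounds. If $r=1$, the $p-1$ pairs $(w_i,0)$ are 2-sparse. They force a PSD solution into $\mathcal S=\mathbb R\Phi^*$. Assume from now on that $r\ge2$.

### A.1 Feedback set for the range

Choose $v_1,\dots,v_r$, supported on the anchors, such that $Dv_1,\dots,Dv_r$ are orthonormal. Put $v=\sum_jv_j$. The following $T$ *base pairs* are tied under $\Phi^*$:
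$$\big(\sqrt{r^2+1}\,v_j,\ rv_j-v_k\big)\quad(1\le j<k\le r),$$
$$\Big(\sqrt{2j-1}\,v_j,\ \sqrt{\tfrac{2j-1}r}\,v\Big)\quad(1\le j\le r).$$
With $V_{jk}=v_jv_k^\top$, their constraint matrices are
$$V_{jj}-V_{kk}+r(V_{jk}+V_{kj})\qquad\text{and}\qquad(2j-1)\big(V_{jj}-vv^\top/r\big).$$

These matrices sum to zero. Indeed, since $\sum_j(2j-1)=r^2$, the total coefficient of $V_{jj}$ is
$$(r-j)-(j-1)+(2j-1)-r=0,$$
and the total coefficient of $V_{jk}$ for $j\ne k$ is $r-r=0$.

Suppose $X\in\mathcal S$ ties the base pairs. The second family makes all the numbers $v_j^\top Xv_j$ equal. The first family then gives $v_j^\top Xv_k=0$ for $j\ne k$. So $X\in\mathbb R\Phi^*$.

If $r=p$, then $\mathcal S=\mathrm{Sym}$. Any one base pair follows from the others, so $T-1$ pairs suffice.

### A.2 Teaching the null space with the same pairs

Let $r<p$ and $m=\max\{p,T\}$. Add $m-T$ copies of the trivial pair $(v_1,v_1)$. We now have $m$ pairs $(\alpha_tv_{j(t)},z_t)$ with $\alpha_t>0$, and their constraint matrices sum to zero.

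For each $j$, arrange the indices $t$ with $j(t)=j$ in a directed path. These $r$ nonempty paths have $m-r\ge q$ edges in total. Label $q$ of the edges by $w_{r+1},\dots,w_p$, and label the others by $0$. Set
$$n_t=\frac{(\text{label of the edge leaving }t)-(\text{label of the edge entering }t)}{\alpha_t},$$
where a missing edge has label $0$.

The vectors $\alpha_tn_t$ sum to zero along each path, so
$$\sum_t\alpha_tv_{j(t)}n_t^\top=0. \tag{1}$$
Their partial sums recover the labels, so the $n_t$ span $\ker\Phi^*$.

Give the learner the pairs $(y_t,z_t)$, where $y_t=\alpha_tv_{j(t)}+n_t$. They are tied under $\Phi^*$. Each vector is supported on the anchors and at most two other coordinates. By (1),
$$\sum_t\big(y_ty_t^\top-z_tz_t^\top\big)=\sum_tn_tn_t^\top. \tag{2}$$
If $\Phi\succeq0$ ties all these pairs, then (2) gives $\Phi n_t=0$ for every $t$. So $\Phi$ lies in $\mathcal S$ and ties the base pairs. By A.1, it is a multiple of $\Phi^*$. ∎

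Because (2) is PSD, the inequalities $y_t^\top\Phi y_t\le z_t^\top\Phi z_t$ already force equality. For $r<p$, the same count therefore holds when only weak inequalities may be given.

## B Proof of Theorem 2(a): Upper bound for every target

Rescaling coordinates preserves sparsity and validity, so assume $\Phi^*_{jj}=1$ for $j\le r$. Begin with the $p-1$ pairs $(e_i,\sqrt{\Phi^*_{ii}}\,e_1)$ for $2\le i\le p$. Their constraint matrices span all diagonal matrices orthogonal to $\Phi^*$.

### B.1 Stars

Let $h=\max\{r-1,\lceil(p-1)/(s-1)\rceil\}$. For each anchor $j$, partition $\{1,\dots,p\}\setminus\{j\}$ into $h$ possibly empty sets. The choice of $h$ lets us require that each set has at most $s-1$ elements and contains at most one anchor.

For each such set $J$, call $\sigma=(j,J)$ a *star* with centre $j$. Add one or two extra stars $(1,\emptyset)$ to bring the total to $2n$, where $n=\lfloor rh/2\rfloor+1$.

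For a real array $c=(c_{ji})_{j\le r,\ i\ne j}$, define
$$c_\sigma=\sum_{i\in J}c_{ji}e_i,\qquad B_\sigma(c)=e_jc_\sigma^\top+c_\sigma e_j^\top .$$
The linear map $c\mapsto\sum_\sigma B_\sigma(c)$ is onto the space of symmetric matrices with zero diagonal and zero non-anchor block. The non-anchor block of $WW^\top$ is $I$. So there is an array $\bar c$ for which $\sum_\sigma B_\sigma(\bar c)$ agrees with $WW^\top$ off the diagonal.

Number the anchor pairs $j<k$ by $l=1,\dots,b$, where $b=\binom r2$. For the $l$-th pair, define:

- $E_l=e_je_k^\top+e_ke_j^\top$;
- $\sigma_l^+$, the star with centre $j$ that contains $k$;
- $\sigma_l^-$, the star with centre $k$ that contains $j$.

These $2b$ stars are distinct. Let $\sigma_0^-$ be one of the extra stars, and put $E_0=0$.

Group all the stars into $n$ couples. For $l\le b$, the $l$-th couple is $(\sigma_{l-1}^-,\sigma_l^+)$. The other couples are arbitrary. For the $l$-th couple $(\sigma,\tau)$, write $C_l(c)=B_\sigma(c)+B_\tau(c)$.

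Define an array $g$ by $g_{jk}=1$ and $g_{kj}=-1$ for $j<k\le r$, with all other entries zero. Then $\sum_{l=1}^nC_l(g)=0$, and $C_l(g)=E_l-E_{l-1}$ for $l\le b$. Consider the linear map
$$\mathcal S\ni X\longmapsto\Big(\operatorname{diag}X,\ \big(\langle X,C_l(c)\rangle\big)_{l\le n}\Big). \tag{3}$$
At $c=g$ its value determines the anchor block of $X$, so it is injective. Injectivity is an open condition, so it also holds at $g+\bar c/K$ for large $K$. Fix such a $K$ and put $c^*=Kg+\bar c$. Then (3) is injective at $c^*$, and $\sum_lC_l(c^*)$ agrees with $WW^\top$ off the diagonal.

### B.2 From couples to tied pairs

Let the $l$-th couple $(\sigma,\tau)$ have centres $j$ and $k$. For $\delta,\theta_l>0$, define the $s$-sparse vectors
$$y_l=\delta^{-1/2}e_j+\delta^{1/2}c_\sigma,\qquad z_l=(\theta_l/\delta)^{1/2}e_k-(\delta/\theta_l)^{1/2}c_\tau .$$
Their constraint matrix is $\delta^{-1}(e_je_j^\top-\theta_le_ke_k^\top)+A_l$, where
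$$A_l=C_l(c)+\delta\big(c_\sigma c_\sigma^\top-\theta_l^{-1}c_\tau c_\tau^\top\big).$$

Consider the following equations in $\theta$, $c$ and a symmetric $q\times q$ matrix $M$:
$$1-\theta_l+\delta\langle\Phi^*,A_l\rangle=0\quad(l\le n),\qquad\operatorname{offdiag}\Big(\sum_lA_l-WMW^\top\Big)=0. \tag{4}$$
They are smooth near $\delta=0$, where $(\theta,c,M)=(\mathbf 1,c^*,I)$ solves them.

At $\delta=0$, the derivative in $(\theta,c,M)$ is surjective. The variables $\theta_l$ control the first $n$ equations, $M$ controls the non-anchor block, and $c$ controls the remaining off-diagonal entries. By the implicit function theorem, (4) has solutions for all small $\delta>0$ that tend to $(\mathbf 1,c^*,I)$ as $\delta\to0$.

Fix $\delta$ small enough that $\theta_l>0$, that $M\succ0$, and that (3) stays injective with $A_l$ in place of $C_l(c^*)$. The first equations in (4) say that every pair $(y_l,z_l)$ is tied. The last equation shows that
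$$WMW^\top-\sum_l(y_ly_l^\top-z_lz_l^\top)$$
is diagonal. This matrix is also orthogonal to $\Phi^*$, so it lies in $\mathcal L$. Hence $WMW^\top\in\mathcal L$.

Finally, take $X\in\mathcal S\cap\mathcal L^\perp$ and subtract a multiple of $\Phi^*$ to make $X_{11}=0$. The initial pairs give $\operatorname{diag}X=0$. The other pairs then give $\langle X,A_l\rangle=0$ for all $l$, so $X=0$.

By Lemma 2 the feedback is valid. Its size is at most $p-1+n\le p+rh/2$. ∎

## C Proof of Theorem 2(b): Lower bound

We use three standard facts (van den Dries, 1998, Chapters 2–4).

- Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic.
- If $f:X\to Y$ is a semialgebraic map whose fibres have dimension at most $k$, then $\dim f(X)\le\dim X\le\dim Y+k$.
- A semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ has measure zero.

**General $s$.** Fix $m$, and fix sets of at most $s$ coordinates containing the supports of the $2m$ activations. Zero pairs may be discarded, and every other pair may be scaled so that $\|y\|^2+\|z\|^2=1$. The resulting lists $\mathcal F$ form a semialgebraic set $Y$ of dimension at most $m(2s-1)$. The set
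$$X=\{(\mathcal F,D):\ \mathcal F\in Y,\ \operatorname{rank}D=r,\ \mathcal F\text{ is valid for }D^\top D\}$$
is also semialgebraic.

A valid $\mathcal F$ determines $D$ up to a positive scalar and left multiplication by an orthogonal matrix. Therefore
$$\dim X\le m(2s-1)+1+\tbinom r2 .$$
If $m(2s-1)<N-1$, this is less than $pr$, so the matrices $D$ that occur form a null set. A finite union over $m$ and the supports proves the first bound.

**The case $s=2$.** The constraints of $m$ pairs involve only the diagonal and a set $H$ of at most $2m$ positions above it. If the pairs are valid, then $D^\top D$ is the only PSD matrix with its entries in these positions.

Let $X_H$ be the semialgebraic set of rank-$r$ matrices $D$ with this uniqueness property. The map sending $D\in X_H$ to those entries has fibres of dimension at most $\binom r2$. So $\dim X_H\le p+2m+\binom r2$, which is less than $pr$ if $2m<N-p$. There are finitely many choices of $H$, and the second bound follows. ∎

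## D Proof of Theorem 2(c): The sharp constant

For $s=2$ use part (a), and for $s\ge r+2$ use Theorem 1. Assume then that $3\le s\le r+1$.

### D.1 A sufficient condition

Let $\mathcal Z$ be the span of the diagonal matrices and the symmetric matrices supported on the anchor block. Tie each of the vectors $e_i$ ($2\le i\le p$) and $e_j+e_k$ ($j<k\le r$) with a multiple of $e_1$. The constraint matrices of these $p-1+\binom r2$ pairs span $\mathcal Z\cap(\Phi^*)^\perp$. They ensure that $\mathcal S\cap\mathcal L^\perp=\mathbb R\Phi^*$.

It now suffices to add pairs whose constraint matrices have a sum $A$ with the following property:

> There are numbers $\omega_i$ such that
> $$\omega_iu_i+\sum_{j\ne i}A_{ij}u_j=0\qquad\text{for all }i>r, \tag{5}$$
> and the matrix $M$, obtained from the non-anchor block of $A$ by replacing its diagonal with $\omega$, is positive definite.

Indeed, (5) says that for $i>r$, column $i$ of $A$ with its diagonal entry replaced by $\omega_i$ lies in $\ker D$. A vector in $\ker D$ is determined by its non-anchor coordinates, so this column equals column $i$ of $WMW^\top$. Thus $WMW^\top-A\in\mathcal Z\cap(\Phi^*)^\perp$, and Lemma 2 applies.

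Put
$$g=\lceil r/2\rceil,\qquad k=\Big\lceil\frac r{s-2}\Big\rceil,\qquad h=\Big\lceil\frac r{s-1}\Big\rceil,\qquad\nu=\frac q{g+k+gk/h}.$$
From the non-anchor coordinates, form $\lfloor\nu\rfloor$ disjoint *modules*, each consisting of $g$ *centres* and $k$ *leaves*. Call the remaining non-anchor coordinates *plain*. We first build $A$ from signed rank-one matrices, and then combine these into tied pairs.

### D.2 One module

Identify the anchors with $\mathbb Z/r\mathbb Z$. Partition them into nonempty intervals $J_1,\dots,J_k$, each of length at most $s-2<r$. List the centres as $i_0,\dots,i_{g-1}$ and the leaves as $j_1,\dots,j_k$.

For $i=i_\mu$ and $j=j_b$, let $P_{ij}$ be the coordinate projection onto the shifted interval $J_b+2\mu$. For each centre $i$, the sum $\sum_jP_{ij}$ is the projection onto the anchors.

**Lemma 3.** *For almost every $D$, the following hold for every leaf $j$.*

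1. *The $2g$ vectors $u_i$ and $DP_{ij}a_i$, as $i$ ranges over the centres, span $\mathbb R^r$.*
2. *There are nonzero numbers $\alpha_{ij},\beta_{ij}$ with $u_j+\sum_i(\alpha_{ij}u_i+\beta_{ij}DP_{ij}a_i)=0$.*

*Proof.* Fix independent anchor columns. Then $u_i=-Da_i$ is an invertible linear change of variables. Statement (1) says that the vectors $a_i$ and $P_{ij}a_i$ span the anchor coordinate space. This is the nonvanishing of some minor, so it holds almost everywhere if it holds in one example.

Let $j=j_b$, and let $t$ be the first element of $J_b$. Take $a_{i_\mu}=e_{t+2\mu-1}+e_{t+2\mu}$, with indices modulo $r$. Since $t-1\notin J_b$, its projection is $e_{t+2\mu}$. The $2g\ge r$ consecutive indices that occur cover all the anchors. This proves (1).

Now fix centre columns satisfying (1). The linear map
$$(\alpha,\beta)\mapsto-\sum_i(\alpha_iu_i+\beta_iDP_{ij}a_i)$$
is onto $\mathbb R^r$. So the preimage of any set of positive measure has positive measure. The preimage of the set of $u_j$ for which (2) fails lies in the union of the coordinate hyperplanes. That set is therefore null, and Fubini's theorem gives (2). ∎

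Fix $D$ satisfying Lemma 3 in every module. We may also assume that every $a_i$ has all its anchor coordinates nonzero.

Consider these equations in anchor-supported vectors $c_i$ and scalars $\alpha_{ij},\beta_{ij}$:
$$\begin{aligned}u_i+Dc_i+\delta\sum_j\alpha_{ij}u_j&=0&&\text{for each centre }i,\\ u_j+\sum_i\big(\alpha_{ij}u_i+\beta_{ij}DP_{ij}c_i\big)&=0&&\text{for each leaf }j.\end{aligned} \tag{6}$$
At $\delta=0$, they are solved by $c_i=a_i$ and the coefficients from Lemma 3. The derivative in $(c,(\alpha,\beta))$ is block triangular there, with surjective diagonal blocks. By the implicit function theorem, (6) has solutions for small $\delta>0$ that tend to this one. In particular, all $\alpha_{ij}$ and $\beta_{ij}$ remain nonzero. Define
$$x_{ij}=\alpha_{ij}e_i+\beta_{ij}P_{ij}c_i+\delta\alpha_{ij}\beta_{ij}e_j,\qquad R_{ij}=\frac{x_{ij}x_{ij}^\top}{\alpha_{ij}\beta_{ij}} .$$
Each $x_{ij}$ is $s$-sparse. Apart from the diagonal and the anchor block, and up to symmetry, the entries of $R_{ij}$ are:

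- $P_{ij}c_i$ in the anchor part of row $i$;
- $\delta\beta_{ij}P_{ij}c_i$ in the anchor part of row $j$;
- $\delta\alpha_{ij}$ in position $(i,j)$.

Hence (6) is exactly (5) for $\sum_{i,j}R_{ij}$ on this module, with $\omega=1$ on the centres and $\omega=\delta$ on the leaves. The corresponding block of $M$ is
$$\begin{pmatrix}I&\delta\alpha\\ \delta\alpha^\top&\delta I\end{pmatrix}.$$
It is positive definite for small $\delta>0$, because its Schur complement is $\delta I-\delta^2\alpha^\top\alpha$.

At $\delta=0$ we have $Dx_{ij}=D(-\alpha_{ij}a_i+\beta_{ij}P_{ij}a_i)$. This is nonzero, since $a_i$ has a nonzero coordinate that $P_{ij}$ removes and $D$ is injective on anchor-supported vectors. Fix $\delta>0$ small enough that also $\langle\Phi^*,R_{ij}\rangle\ne0$ for all $i,j$.

### D.3 Plain coordinates and pairing

For each plain coordinate $l$, write $a_l$ as a sum of $h$ anchor-supported pieces, each $(s-1)$-sparse. To a piece $c$ associate
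$$Q=\frac\gamma t\,(te_l+c)(te_l+c)^\top .$$
Here $\gamma>0$ is common to all pieces, and $t\ne0$ may depend on the piece. For any choice of the $t$'s, these matrices put $\gamma a_l$ in the anchor part of row $l$. So (5) holds at $l$ with $\omega_l=\gamma$.

Match as many matrices $R_{ij}$ as possible with distinct matrices $Q$. For each match, give $t$ the sign opposite to that of $\langle\Phi^*,R_{ij}\rangle$. We have
$$|\langle\Phi^*,Q\rangle|=\gamma\,\|tu_l+Dc\|^2/|t| .$$
Choose $\gamma$ so small that, in every match, this is less than $|\langle\Phi^*,R_{ij}\rangle|$ at $|t|=1$. It tends to infinity with $|t|$, since $u_l\ne0$. So some $t$ gives $\langle\Phi^*,R_{ij}+Q\rangle=0$. The two rank-one matrices have opposite signs, so $R_{ij}+Q$ is the constraint matrix of a tied $s$-sparse pair.

Take $t=1$ in every unmatched $Q$. Complete each unmatched matrix of either kind to a tied pair by adding a suitable multiple of $e_1e_1^\top$. This changes neither (5) nor $M$.

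The sum $A$ of all these constraint matrices satisfies (5), and $M$ is block diagonal with positive definite blocks. By D.1 the feedback is valid.

### D.4 Size of the feedback set

There are at most $\nu gk$ matrices $R_{ij}$. The number of matrices $Q$ is
$$h\big(q-\lfloor\nu\rfloor(g+k)\big)\le\nu gk+h(g+k)\le\nu gk+2r^2 .$$
The number of pairs formed in D.3 is the larger of these two counts. Since $k\le\frac{r+s}{s-2}$, $g\le\frac{r+s}2$ and $h\le\frac{r+s}{s-1}$,
$$\nu gk=\frac q{1/k+1/g+1/h}\le\frac{q(r+s)}{2s-1}\le\frac{pr}{2s-1}+p .$$
Adding the $p-1+\binom r2$ pairs of D.1 gives at most $pr/(2s-1)+2p+3r^2$. ∎

## E Proof of Theorem 3: General Activations Sampling

Almost surely $Dx_i\ne0$ for all $i$. Put $\psi(x)=xx^\top/\|Dx\|^2$. A tied pair $(x_i,\lambda x_j)$ has constraint matrix proportional to $\psi(x_i)-\psi(x_j)$.

### E.1 Lower bound

View a feedback set as a graph on the sample indices. Replacing the graph by a spanning forest does not change $\mathcal L$.

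Fix a forest with at most $N-1$ edges. We claim that its constraint matrices are almost surely independent modulo $\mathcal K$. Order the edges so that each edge $\{i,j\}$ has an endpoint $i$ that lies on no earlier edge. For a given edge, condition on all samples other than $x_i$.

The earlier constraint matrices, together with $\psi(x_j)$, number at most $N-1$. So they and $\mathcal K$ span a proper subspace of $\mathrm{Sym}$. Choose $H\ne0$ orthogonal to this subspace. A dependence at the new edge would force $x_i^\top Hx_i=0$, which has probability zero. This proves the claim.

There are countably many finite forests. So almost surely $\mathcal L\cap\mathcal K=\{0\}$ for every forest with at most $N-1$ edges. By Lemma 2, a valid set contains a forest with at least $N$ edges, and hence with at least $N+1$ vertices. This proves (a).

### E.2 Upper bound

Call a tuple $(x_0,\dots,x_N)$ *good* if both of the following hold:

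- the matrices $x_tx_t^\top$ for $1\le t\le N$ form a basis of $\mathrm{Sym}/\mathcal K$;
- the unique member of $\mathcal K$ of the form $\Omega=\sum_{t\ge1}\mu_tx_tx_t^\top-x_0x_0^\top$ is PSD of rank $q$.

Goodness is an open condition. It is preserved by nonzero rescalings of the vectors. It is also preserved by invertible linear maps of $\mathbb R^p$ that preserve $\ker D$.

**Good tuples give valid feedback.** Suppose the samples form a good tuple, and tie each $x_t$ with $t\ge1$ to a multiple of $x_0$. Any PSD solution $\Phi$ then satisfies $x_t^\top\Phi x_t=\gamma\,x_t^\top\Phi^*x_t$ for all $t$, with a common $\gamma$. Hence $\langle\Phi,\Omega\rangle=\gamma\langle\Phi^*,\Omega\rangle=0$, which gives $\Phi\in\mathcal S$. Now $\Phi-\gamma\Phi^*$ is orthogonal to $\mathcal K$ and to every $x_tx_t^\top$, so it is zero.

**A good tuple exists.** Take $v_1,\dots,v_r$ and $v$ as defined in A.1, a definition that also makes sense for $r=1$. Put $w=\sum_{i>r}w_i$ and $\varepsilon=1/p$. Let $\bar x_0=v+\varepsilon w$, and let $\bar x_1,\dots,\bar x_N$ be the vectors
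$$v_j\ \ (j\le r),\qquad v_j+v_k\ \ (j<k\le r),\qquad v_j+w_i\ \ (j\le r<i).$$
Their outer products form a basis modulo $\mathcal K$, and those of the first two families span the anchor block. Up to a matrix supported on that block,
$$\varepsilon\sum_{j\le r<i}(v_j+w_i)(v_j+w_i)^\top-\bar x_0\bar x_0^\top\quad\text{equals}\quad W\big(\varepsilon rI-\varepsilon^2\mathbf 1\mathbf 1^\top\big)W^\top .$$
The middle factor is positive definite because $\varepsilon q<r$. So the tuple is good. Moreover, $D\bar x_t\ne0$ for all $t$.

**Good tuples have positive probability.** Let $E$ be the set where the sampling density is positive. Choose a Lebesgue density point $\xi$ of $E$ with $D\xi\ne0$. Choose a linear functional $f$ that vanishes on $\ker D$, with $f(\xi)=1$ and $f(\bar x_t)\ne0$ for all $t$. Rescale the $\bar x_t$ so that $f(\bar x_t)=1$.

For $\eta>0$, the map $G_\eta x=f(x)\xi+\eta x$ is invertible and preserves $\ker D$. A direct calculation gives
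$$G_\eta^{-1}(\xi+\eta b)=b+\frac{1-f(b)}{1+\eta}\,\xi .$$
As $b\to\bar x_t$, the right side tends to $\bar x_t$ uniformly in $\eta>0$. So there are fixed balls $B_t$ around the $\bar x_t$ such that, for every $\eta>0$, all tuples in $\prod_t(\xi+\eta B_t)$ are good.

Since $\xi$ is a density point, each ball $\xi+\eta B_t$ meets $E$ in positive measure when $\eta$ is small. The product therefore has positive probability, which proves (b).

Disjoint blocks of $N+1$ samples are independent, so almost surely one of them is good. Together with (a), this proves the final assertion. ∎
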